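# Recognizing Nearly Single-Peaked Preferences on Trees and on Graphs with Small Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A profile of complete strict rankings is single-peaked on a graph if every prefix of every ranking is connected. We study how to find a sparse graph of this kind when some voters are outliers.

We prove that a profile is single-peaked on a tree if and only if every three of its voters are. More generally, single-peakedness on some graph whose blocks (2-connected components and bridges) have at most $b$ vertices is determined by the subprofiles with $(1/4+o(1))b^2$ voters, and the constant $1/4$ is optimal. This yields a polynomial time $(\lfloor b^2/4\rfloor+2b-2)$-approximation of the minimum number of voters to discard. For $b\ge3$, the ratio $\lfloor b^2/4\rfloor-\varepsilon$ is NP-hard to achieve. For trees, the problem is exactly as approximable as Vertex Cover. We also give fixed-parameter algorithms for voter deletion, candidate deletion and swap distance.

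Bounding the number of edges behaves differently. Once a single edge more than a tree is allowed, no bounded number of voters characterizes the domain, and voter deletion is at least as hard as Hitting Set.

## 1 INTRODUCTION

Preferences are single-peaked [3] if the candidates can be placed on an axis so that the top candidates of each voter always form an interval. Demange [6] replaced the axis by a tree, and showed that a weak Condorcet winner still exists. Trick [22] gave a polynomial time algorithm for finding the tree.

Escoffier, Spanjaard and Tydrichová [12] allow any connected graph. Every profile then has a graph, and the task is to find a sparse one. They showed that minimizing the number of edges or the maximum degree is NP-hard, and that pseudotrees (connected graphs with at most one cycle) can be recognized in polynomial time. In their experiments on heterogeneous electorates, the graph becomes dense as voters are added. They conclude that one should stop requiring agreement with every observed ranking, and they propose to search for a best-fitting graph or tree.

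We study the basic form of this question, in which as few voters as possible are discarded. On an axis, the known algorithms rest on a finite list of forbidden configurations. For trees there is no such list, finite or infinite: any profile becomes single-peaked on a star when a new candidate is put first in all rankings. We show that obstructions with few *voters* nevertheless exist, provided that all candidates are kept. They exist for trees, and more generally for any bound on the size of the blocks of the graph. They do not exist for pseudotrees.

**Our contribution.** All rankings are complete and strict, and there are $m$ candidates. Let $\beta(\mathcal P)$ be the least $b$ such that the profile $\mathcal P$ is single-peaked on a graph whose blocks have at most $b$ vertices. Trees are the case $b=2$. Put

$$K_2=2,\qquad K_b=\lfloor b^2/4\rfloor+2b-2\quad(b\ge3).$$

Our main result is that if $\beta(\mathcal P)>b$, then any prescribed voter and at most $K_b$ others already form a profile with $\beta>b$ (Theorems 3.1 and 3.2). The bound does not depend on $m$. It is exact for trees and asymptotically exact as $b$ grows. The table lists the consequences and the lower bounds.

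| Graphs allowed | Voters needed in an obstruction | Approximation of voter deletion | Deleting $\ell$ voters |
|---|---|---|---|
| trees | $3$ | same as Vertex Cover | FPT |
| blocks of size at most $b$, $b\ge3$ | $(1/4+o(1))b^2$ | ratio $K_b$; NP-hard below $\lfloor b^2/4\rfloor$ | FPT |
| at most $m-1+k$ edges, fixed $k\ge1$ | unbounded | NP-hard within $c\log m$, for some $c>0$ | W[2]-hard |

We also decide in time $b^{O(\ell)}$, up to a polynomial factor, whether $\ell$ candidate deletions or $\ell$ adjacent swaps suffice to reach $\beta\le b$.

**Related work.**

- Ballester and Haeringer [1] characterized single-peakedness on an axis by forbidden configurations, and Peters and Lackner [17] did so for a circle. The trees compatible with a profile are described in [22, 18]. Rong, Li and Yang [20] extend the hardness results of [12] to other kinds of graph search. See [10] for a survey. We know of no earlier characterization of Demange's domain by a bounded number of voters.
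- Distances to structured domains were studied in [5, 11]. Elkind and Lackner [9] turn forbidden configurations into approximation and parameterized algorithms by way of Hitting Set, and our algorithm for voter deletion follows their scheme. Faliszewski et al. [13] recently showed that swap distance is fixed-parameter tractable for domains with finitely many forbidden configurations. For the reason given above, these algorithms do not cover trees.
- Brandes et al. [4] introduced block decompositions of hypergraphs, and the polynomial time computability of $\beta$ is essentially contained in their work. We use a different construction because we need its certificates.
- Our rigid sets go back to Scarf's primitive sets [21], and correspond to the faces of the Scarf complex of Bayer, Peeva and Sturmfels [2]. Theorem 2.1 is a low-dimensional relative of the acyclicity of that complex. The three-voter statement has an algebraic counterpart in [16, Theorem 2.2]. The counting step in Proposition 3.1 is the argument of Maurer and Rabinovitch [15] for minimal realizers of an antichain.

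**Organization of the paper.** Section 2 constructs a graph with minimum block size. Section 3 bounds the number of voters in an obstruction. Section 4 gives the algorithms and the corresponding lower bounds. Section 5 treats pseudotrees and other graphs with few edges.

## 2 MINIMIZING THE BLOCK SIZE

### 2.1 Problem Definition

Let $\mathcal C$ be a set of $m\ge2$ candidates. A profile $\mathcal P$ consists of $n\ge1$ voters, each with a linear order $\succ_i$ on $\mathcal C$. A *subprofile* $\mathcal Q\subseteq\mathcal P$ keeps a nonempty set of voters and all the candidates. We write $\mathcal P|_S$ for the restriction of the rankings to $S\subseteq\mathcal C$.

A *prefix* of a voter is the set of her first $j$ candidates, for some $j$. We write $U_i(z)=\{x:x\succ_i z\}$. A candidate $d$ *dominates* $z$ if every voter prefers $d$ to $z$.

**Definition 2.1.** A graph $\mathcal G$ on $\mathcal C$ is *compatible* with $\mathcal P$, and $\mathcal P$ is *single-peaked on* $\mathcal G$, if every nonempty prefix of every voter induces a connected subgraph. Equivalently, in each ranking, every candidate but the first has a neighbor ranked before it.

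A *block* of a connected graph is the vertex set of a maximal connected subgraph that has no cut vertex. Thus $\beta(\mathcal P)$ is the minimum, over compatible graphs, of the size of a largest block. Deleting voters cannot increase $\beta$.

We use the following standard facts.

- Two blocks share at most one vertex.
- Two distinct edges lie in the same block if and only if they lie on a common cycle.
- A set of vertices lies in one block if no two of its elements are separated by a single other vertex.
- If $B$ is a block and $y\notin B$, some vertex $z\in B$, called the *gate* of $y$, separates $y$ from $B\setminus\{z\}$.

**Observation 2.1.** If $z$ separates $x$ from $y$ in a compatible graph, then every voter prefers $z$ to at least one of $x$ and $y$.

Otherwise $U_i(z)$ would be a connected set that contains $x$ and $y$ and avoids $z$.

**Definition 2.2.** For $b\ge 2$, the problem $b$-**Outliers** asks for a smallest set of voters whose deletion leaves a profile with $\beta\le b$.

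A graph with blocks of size at most $b$ has at most $b(m-1)/2$ edges. It also provides a voting guarantee, which for $b=2$ is Demange's theorem.

**Proposition 2.1.** If $\beta(\mathcal P)\le b$, there is a candidate $x$ such that, for every $y\ne x$, at least $n/b$ voters prefer $x$ to $y$.

*Proof.* Take a compatible graph with blocks of size at most $b$, and make each block a clique. Suppose that each $x$ has an opponent $\varphi(x)$ to whom fewer than $n/b$ voters prefer $x$.

Let $\psi(x)$ follow $x$ on a shortest path to $\varphi(x)$. Either $\psi(x)=\varphi(x)$, or $\psi(x)$ separates $x$ from $\varphi(x)$. So every voter who prefers $\varphi(x)$ to $x$ also prefers $\psi(x)$ to $x$.

The map $\psi$ has a cycle. This cycle lies in a block, so it has at most $b$ vertices. Each voter prefers her favorite vertex $x$ of the cycle to $\psi(x)$. Hence $n<b\cdot n/b$, a contradiction. ∎

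### 2.2 Rigid Sets

For a nonempty set $X\subseteq\mathcal C$, let $w_i(X)$ be the element of $X$ that voter $i$ likes least.

**Definition 2.3.** A *compromise* for $X$ is a candidate $d$, possibly in $X$, such that $d\succ_i w_i(X)$ for all voters $i$. The set $X$ is *rigid* if it has no compromise.

A set $S$ with $|S|\ge2$ is *linked* if it can be listed as $y_1,\dots,y_s$ so that $\{y_1,y_2\}$ is rigid and each $y_j$ with $j\ge3$ forms a rigid triple with two earlier elements.

**Example 1.** In the profile $(1,2,3)$, $(2,3,1)$, $(3,1,2)$, the set $\{1,2,3\}$ is rigid and $\beta=3$. Insert a candidate $0$ in second position in every ranking. Then $0$ is a compromise for $\{1,2,3\}$, and the profile is compatible with the star centered at $0$. △

A singleton is rigid exactly when its element is undominated. Nonempty subsets of rigid sets are rigid. A rigid or linked set remains so when voters are added, and when candidates outside it are deleted.

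**Proposition 2.2.** Let $\mathcal G$ be compatible with $\mathcal P$.

1. Every linked set lies in a block of $\mathcal G$.
2. If $S$ is a block of $\mathcal G$ and $X\subseteq S$ has at least two elements, then $X$ is rigid in $\mathcal P$ if and only if it is rigid in $\mathcal P|_S$.

*Proof.* By Observation 2.1, a vertex that separates two elements of a set is a compromise for that set. So each rigid set lies in a block. Since two blocks share at most one vertex, (1) follows by induction along the list $y_1,\dots,y_s$.

For (2), it suffices to replace a compromise $d\notin S$ by one in $S$. Let $z$ be the gate of $d$, and pick $x\in X\setminus\{z\}$. Every voter $i$ prefers $z$ to $d$ or to $x$, and hence to $w_i(X)$. So $z$ is a compromise for $X$. ∎

### 2.3 An Optimal Graph

Let $\Gamma(\mathcal P)$ be the graph whose edges are the rigid pairs, together with one edge from each dominated candidate to an arbitrary candidate that dominates it. It can be computed in polynomial time.

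Call two edges *equivalent* if they are the first and last terms of a sequence of edges in which any two consecutive terms lie in a common rigid triple.

**Theorem 2.1.** The graph $\Gamma(\mathcal P)$ is compatible with $\mathcal P$, and any two edges in the same block are equivalent. Every block with at least three vertices is linked.

Consequently, $\beta(\mathcal P)$ is the largest size of a block of $\Gamma(\mathcal P)$. For $b\ge2$, we have $\beta(\mathcal P)>b$ if and only if there is a linked set of size $b+1$.

*Proof.* We prove the first sentence by induction on $m$, starting from the trivial case of one candidate.

Let $z$ be ranked last by some voter. Then $z$ is never a compromise, so $\Gamma(\mathcal P)-z$ is a graph $\Gamma(\mathcal P|_{\mathcal C\setminus\{z\}})$. If $z$ is dominated, it is a leaf whose neighbor precedes it in every ranking, and we are done.

Assume that $z$ is undominated. Its set of neighbors is $L=\{x\ne z:\{x,z\}\text{ is rigid}\}$. Let $\omega(X)$ be the sum, over all voters $i$, of the position of $w_i(X)$ in ranking $i$.

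**Property 1.** For each $x\ne z$, either $x\in L$ or $L$ contains a compromise for $\{x,z\}$.

*Proof of Property 1.* Let $d$ be a compromise for $\{x,z\}$. Every voter ranks $w_i(\{d,z\})$ at least as high as $w_i(\{x,z\})$. A voter who prefers $z$ to $d$ ranks it strictly higher, and such a voter exists because $z$ is undominated. So $\omega(\{d,z\})<\omega(\{x,z\})$, and any compromise for $\{d,z\}$ is one for $\{x,z\}$. Repeating this step ends at an element of $L$.

We can now check compatibility. Consider a voter, and let $x$ be her favorite candidate other than $z$.

- If she prefers $x$ to $z$, Property 1 gives a neighbor of $z$ that she prefers to $z$.
- Otherwise $z$ and $x$ are her first two choices. Then only $z$ could be a compromise for $\{x,z\}$, so $x\in L$.

In both cases, each prefix that properly contains $\{z\}$ contains a neighbor of $z$. The rest of that prefix is connected by induction.

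**Property 2.** Let $\Lambda$ be the graph on $L$ in which $x$ and $y$ are adjacent when $\{x,y,z\}$ is rigid. Then $\Lambda$ is connected.

*Proof of Property 2.* Suppose not. Choose $x$ and $y$ in different components so that $T=\{x,y,z\}$ minimizes $\omega(T)$. The set $T$ has a compromise $d$. Any compromise for $\{d,z\}$ is one for $T$, so by Property 1 we may take $d\in L$.

Since $y$ is not a compromise for $\{x,z\}$, some voter ranks $y$ last in $T$. She prefers each of $x,d,z$ to $y$. No voter ranks any of $x,d,z$ below $w_i(T)$. Hence $d\ne y$ and $\omega(\{x,d,z\})<\omega(T)$. Symmetrically, $d\ne x$ and $\omega(\{d,y,z\})<\omega(T)$. By minimality, $d$ lies in the component of $x$ and in that of $y$, a contradiction.

Next we show that all edges of a cycle $D$ are equivalent. If $z\notin D$, this holds by induction. Otherwise let $x,y$ be the neighbors of $z$ on $D$, and let $\pi$ be a path from $x$ to $y$ in $\Lambda$. It is also a path of $\Gamma(\mathcal P)-z$.

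The rigid triples along $\pi$ make its edges equivalent to each other and to $\{x,z\}$ and $\{y,z\}$. Any edge of $D-z$ that is not on $\pi$ lies on a cycle of $(D-z)\cup\pi$. That cycle avoids $z$ and uses an edge of $\pi$, so the induction hypothesis applies to it. This completes the induction.

Finally, let $B$ be a block with at least three vertices. Its edges are equivalent, so each lies in a rigid triple and is itself rigid. Start from one edge and follow the sequences that lead to the others. Each rigid triple met on the way is a triangle sharing an edge with $B$, so it lies in $B$, and it brings at most one new vertex. Thus $B$ is linked.

The remaining claims follow from Proposition 2.2(1) and from the fact that the first $b+1$ elements in the list of a linked set form a linked set. ∎

## 3 OBSTRUCTIONS WITH FEW VOTERS

Theorem 2.1 gives an obstruction with few candidates. It does not directly give one with few voters, because certifying a rigid triple may take a different voter for each potential compromise.

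### 3.1 Trees

We use the Helly property: pairwise intersecting subtrees of a finite tree have a common vertex.

**Theorem 3.1.** Let $v$ be any voter of $\mathcal P$. The following are equivalent.

1. $\mathcal P$ is single-peaked on a tree.
2. Every subprofile formed by $v$ and at most two other voters is single-peaked on a tree.
3. Any three pairwise intersecting prefixes have a common candidate.
4. Any three candidates have a compromise.

*Proof.* Theorem 2.1 shows that (1) and (4) are equivalent. Clearly (1) implies (2), and it implies (3) by the Helly property. We assume that (1) fails, and refute (2) and (3).

Let $D$ be the shortest prefix of $v$ such that $\mathcal P|_D$ is not compatible with a tree. Let $z=w_v(D)$ and $D'=D\setminus\{z\}$, and take a tree compatible with $\mathcal P|_{D'}$.

For each voter $i$, let $X_i$ be her shortest prefix in $\mathcal P$ that contains $z$ and meets $D'$. Put $A_i=X_i\cap D'$. These are the sets used in Trick's algorithm [22]. Each is a nonempty prefix in $\mathcal P|_{D'}$, and hence a subtree.

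If the sets $A_i$ had a common vertex, attaching $z$ to it would give a tree compatible with $\mathcal P|_D$. So $A_i\cap A_j=\emptyset$ for some $i,j$. The prefixes $D'$, $X_i$, $X_j$ of the voters $v,i,j$ then intersect pairwise and have no common element. This refutes (3), and by the Helly property it refutes (2). ∎

Condition (3) always holds for two voters, since two of the three prefixes are nested. The first profile of Example 1 therefore shows that three voters are needed.

### 3.2 Blocks of Bounded Size

**Theorem 3.2.** Let $b\ge2$, let $\beta(\mathcal P)>b$, and let $v$ be any voter. Some subprofile $\mathcal Q$ formed by $v$ and at most $K_b$ other voters has $\beta(\mathcal Q)>b$.

The proof alternates two steps. One removes voters while keeping a given block unchanged. The other adds voters so that this block grows.

**Proposition 3.1.** Let $v\in\mathcal Q$, and let $S$ be a block of $\Gamma(\mathcal Q)$ that is linked in $\mathcal Q$, with $s=|S|$. There is a subprofile $\mathcal Q'\subseteq\mathcal Q$, formed by $v$ and at most $\lfloor s^2/4\rfloor+s-2$ other voters, such that $S$ is a block of $\Gamma(\mathcal Q')$ and is linked in $\mathcal Q'$.

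*Proof.* **Step 1: removing domination.** Every element of $S$ belongs to a rigid set, so it is undominated in $\mathcal Q$. Each pair $x\succ_v y$ in $S$ is therefore reversed by some voter. Let $R$ be an inclusion-minimal set of voters of $\mathcal Q$ that reverses all these pairs. For each $i\in R$, choose a pair that $i$ reverses and no other voter of $R$ reverses.

The chosen pairs are distinct, and they form a triangle-free graph on $S$. Indeed, if $x\succ_v y\succ_v z$, then a voter who reverses $\{x,z\}$ also reverses $\{x,y\}$ or $\{y,z\}$. By Mantel's theorem, a triangle-free graph on $s$ vertices has at most $\lfloor s^2/4\rfloor$ edges. So $|R|\le\lfloor s^2/4\rfloor$.

**Step 2: removing cut vertices.** Start with $\mathcal Q'=R\cup\{v\}$, and let $H=\Gamma(\mathcal Q'|_S)$. No candidate is dominated in $\mathcal Q'|_S$. Hence the edges of $H$ are exactly the rigid pairs, and adding voters to $\mathcal Q'$ can only add edges to $H$.

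Suppose that $H$ has a cut vertex $z$. Split $S\setminus\{z\}$ into nonempty sets $A$ and $A'$ with no edge of $H$ between them. For some voter $i\in\mathcal Q$, the set $U_i(z)$ meets both $A$ and $A'$. Otherwise the union of the cliques on $A\cup\{z\}$ and $A'\cup\{z\}$ would be compatible with $\mathcal Q|_S$, contrary to Proposition 2.2(1).

Add this voter to $\mathcal Q'$. The new graph $H$ is compatible with her, so it has an edge between $A$ and $A'$, and its number of blocks has decreased. There were at most $s-1$ blocks initially. After at most $s-2$ additions, $H$ is a single block.

**Step 3: restoring the other candidates.** Now $S$ is linked in $\mathcal Q'|_S$. For $s\ge3$ this is Theorem 2.1, and for $s=2$ the only edge of $H$ is rigid. The graph $\Gamma(\mathcal Q)$ is compatible with $\mathcal Q'$ and has $S$ as a block. By Proposition 2.2(2), $S$ is therefore linked in $\mathcal Q'$.

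So $S$ lies in a block $S'$ of $\Gamma(\mathcal Q')$. Suppose that $S'\neq S$. Then $|S'|\ge3$, so $S'$ is linked in $\mathcal Q'$, and hence in $\mathcal Q$. It would lie in a block of $\Gamma(\mathcal Q)$ that properly contains $S$, which is impossible. ∎

**Proposition 3.2.** Let $B$ be a block of $\Gamma(\mathcal P)$ and let $\mathcal Q\subseteq\mathcal P$. Let $S\subsetneq B$ be a block of $\Gamma(\mathcal Q)$ that is linked in $\mathcal Q$. By adding at most $|S|$ voters of $\mathcal P$ to $\mathcal Q$, one obtains a subprofile $\mathcal Q^+$ such that $\Gamma(\mathcal Q^+)$ has a block $S^+$, linked in $\mathcal Q^+$, with $S\subsetneq S^+\subseteq B$.

*Proof.* The set $S$ contains a rigid pair, which is an edge of $\Gamma(\mathcal P)$ in $B$. By Theorem 2.1, this edge is equivalent to an edge with an endpoint outside $S$. Consider the first step of the corresponding sequence that leaves $S$. It gives a triple $T=\{a,a',y\}$, rigid in $\mathcal P$, with $a,a'\in S$ and $y\notin S$.

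For each $z\in S$, add a voter $i$ of $\mathcal P$ who does not prefer $z$ to $w_i(T)$. In the resulting subprofile $\mathcal Q^+$, no element of $S$ is a compromise for $T$.

Let $S^+$ be the block of $\Gamma(\mathcal Q^+)$ that contains the linked set $S$. Suppose that $S^+=S$. Then the gate of $y$ lies in $S$ and separates $y$ from $a$ or from $a'$. By Observation 2.1 it is a compromise for $T$ in $\mathcal Q^+$, a contradiction.

Thus $S^+\supsetneq S$. By Theorem 2.1, $S^+$ is linked in $\mathcal Q^+$, and hence in $\mathcal P$. It lies in a block of $\Gamma(\mathcal P)$ that shares at least two vertices with $B$, so $S^+\subseteq B$. ∎

*Proof of Theorem 3.2.* The case $b=2$ is Theorem 3.1. Let $b\ge3$, and let $B$ be a block of $\Gamma(\mathcal P)$ with $|B|>b$.

We first find a starting block. No element of $B$ is dominated, so some voter $i$ disagrees with $v$ on the best element of $B$. Put $\mathcal Q=\{v,i\}$. At most $|B|-2$ candidates are dominated in $\mathcal Q|_B$. Since $\Gamma(\mathcal Q|_B)$ is connected, one of its edges is a rigid pair.

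By Proposition 2.2(2), applied to $\Gamma(\mathcal P)$, this pair is also rigid in $\mathcal Q$. Let $S$ be the block of $\Gamma(\mathcal Q)$ that contains it. Either $S$ is this pair or $|S|\ge3$. In both cases $S$ is linked in $\mathcal Q$, and therefore $S\subseteq B$.

While $s=|S|$ is at most $b$, apply Proposition 3.1 and then Proposition 3.2. Each round strictly enlarges $S$. It leaves a subprofile formed by $v$ and at most

$$\lfloor s^2/4\rfloor+(s-2)+s\le K_b$$

other voters. When the process stops, $S$ is a linked set of size greater than $b$, so $\beta(\mathcal Q)>b$. ∎

## 4 RECOGNITION OF NEARLY SINGLE-PEAKED PROFILES

### 4.1 Algorithms

The notation $O^*$ hides a polynomial in $n$ and $m$ whose degree does not depend on $b$ or $\ell$.

**Theorem 4.1.** Let $b\ge2$ be part of the input. Then $b$-Outliers has a polynomial time $K_b$-approximation. Moreover, one can decide whether a profile with $\beta\le b$ can be reached

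1. by deleting at most $\ell$ voters, in time $O^*(K_b^\ell)$;
2. by deleting at most $\ell$ candidates, in time $O^*((b+1)^\ell)$;
3. by at most $\ell$ swaps of adjacent candidates in total, in time $O^*((p+2)^\ell)$, where $p=2(b-1)(K_b+1)$.

For trees, these times are $O^*(2^\ell)$, $O^*(3^\ell)$ and $O^*(8^\ell)$. In each case, Theorem 2.1 supplies the graph.

*Proof.* **Voters.** Try each voter $v$ as one that an optimal solution keeps. If the current profile has $\beta>b$, compute an inclusion-minimal subprofile $\mathcal Q\ni v$ with $\beta(\mathcal Q)>b$, by testing the voters one at a time. By Theorem 3.2, $|\mathcal Q\setminus\{v\}|\le K_b$. Every solution that keeps $v$ deletes a voter of $\mathcal Q\setminus\{v\}$.

Branching on that voter proves (1). For the approximation, delete all of $\mathcal Q\setminus\{v\}$ and repeat. The deleted groups are disjoint, so for a correct choice of $v$ their number is at most the optimum.

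**Candidates.** If $\beta>b$, compute a linked set of size $b+1$. It remains linked unless one of its own elements is deleted. Branching on that element proves (2).

**Swaps.** If $\beta>b$, compute $\mathcal Q$ as above for an arbitrary $v$. Compute also a set of size $b+1$ that is linked in $\mathcal Q$, with the $b-1$ rigid triples that witness this. For each $i\in\mathcal Q$ and each of these triples $T$, mark two prefixes of $i$: the one ending just before $w_i(T)$, and the one ending at $w_i(T)$. At most $p$ prefixes are marked.

Let $\mathcal P^*$ be a profile with $\beta(\mathcal P^*)\le b$. If every marked set were still a prefix of its voter in $\mathcal P^*$, all the triples would remain rigid, which is impossible. So some marked prefix $X$ of a voter $i$ is not a prefix of $i$ in $\mathcal P^*$. In her ranking in $\mathcal P^*$, let $x$ be the worst element of $X$, and let $y$ be the best element outside $X$. There $y$ precedes $x$.

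In her current ranking, move $x$ down to the end of $X$, move $y$ up to just after $X$, and exchange the two. Every swap used corrects a pair on which the current ranking and the target disagree. So if $s$ swaps are used, the distance to $\mathcal P^*$ falls by $s$.

Branch on the marked prefix and on $(x,y)$. For each marked prefix, at most $s$ choices use exactly $s$ swaps. Since

$$p\sum_{s\ge1}s\,(p+2)^{-s}=\frac{p(p+2)}{(p+1)^2}<1,$$

induction on $\ell$ shows that the search tree has at most $(p+2)^\ell$ leaves. ∎

### 4.2 Lower Bounds

One construction gives lower bounds on both the size of obstructions and the approximation ratio.

**Theorem 4.2.** Let $b\ge2$ and $r=\lfloor b^2/4\rfloor+1$. Given an $r$-uniform hypergraph $(V,E)$ with $E\ne\emptyset$, one can build in polynomial time a profile with voters $V\cup\{v\}$ such that, for every $I\subseteq V$,

$$\beta(I\cup\{v\})\le b\iff I\text{ contains no hyperedge.}$$

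*Proof.* Put $p=\lceil b/2\rceil$ and $q=\lfloor b/2\rfloor$, so that $r=pq+1$. Number the hyperedges. In each hyperedge $e$, call one element the *owner*, and label the other elements bijectively by the pairs $(j,l)$ with $1\le j\le p$ and $1\le l\le q$.

The candidates are a center $c$ and, for each $e$, a separate gadget of $b+1$ candidates

$$C_e=\{g\}\cup X\cup Y,\qquad X=\{x_1,\dots,x_p\},\qquad Y=\{y_1,\dots,y_q\}.$$

Each voter ranks the elements of $C_e$ consecutively. With sets listed by increasing index, the order is

- $(X,\ Y,\ g)$ for the owner of $e$;
- $(g,\ X\setminus\{x_j\},\ y_l,\ x_j,\ Y\setminus\{y_l\})$ for the element of $e$ labeled $(j,l)$;
- $(g,\ X,\ Y)$ for all other voters, including $v$.

A voter first ranks the gadgets she owns, by decreasing number. She then ranks $c$, and then all other gadgets by increasing number. Voter $v$ owns no gadget.

**Case 1: $I$ contains a hyperedge $e$.** Let $\mathcal G$ be compatible with $I\cup\{v\}$. We show that, for every candidate $z$, the set $C_e\setminus\{z\}$ lies in one component of $\mathcal G-z$. Recall that each set $U_i(z)$ lies in one such component.

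- If $z$ is in a gadget with a larger number than $e$, then $v$ prefers all of $C_e$ to $z$.
- If $z$ is any other candidate outside $C_e$, or $z=g$, then the owner of $e$ prefers all of $C_e\setminus\{z\}$ to $z$.
- If $z=x_j$, then for each $l$, voter $(j,l)$ prefers $g$, $y_l$ and all of $X\setminus\{x_j\}$ to $z$.
- If $z=y_l$, then $v$ prefers $g$ and all of $X$ to $z$. For each $l'\ne l$, voter $(1,l')$ prefers $g$ and $y_{l'}$ to $z$.

So $C_e$ lies in one block, and $\beta(I\cup\{v\})\ge b+1$.

**Case 2: $I$ contains no hyperedge.** We build a compatible graph. If the owner of $e$ is not in $I$, attach every element of $C_e$ to $c$ as a leaf. All voters of $I\cup\{v\}$ prefer $c$ to these leaves.

If the owner of $e$ is in $I$, choose an element $(j,l)$ of $e$ that is not in $I$. She is the only voter who prefers $y_l$ to $x_j$. Attach $y_l$ to $x_j$ as a leaf, and make $C_e\setminus\{y_l\}$ a clique. Join $g$ to the vertex $x_1$ of the preceding gadget with the same owner, or to $c$ if there is none.

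The blocks of this graph are bridges and cliques of size $b$. It remains to check compatibility.

- A voter who does not own a gadget enters its clique at $g$. She has already ranked the outside neighbor of $g$.
- The owner enters it at $x_1$. This vertex is either her top choice or adjacent to the vertex $g$ that she has just ranked. After her own gadgets she ranks $c$, which is adjacent to the last such $g$.
- Every vertex attached as a leaf is ranked after its neighbor.

Hence $\beta(I\cup\{v\})\le b$. ∎

Let $h(b)$ be the least $h$ such that a profile has $\beta\le b$ whenever all its subprofiles with at most $h$ voters do.

**Corollary 4.1.**

1. We have $h(2)=3$. For $b\ge3$, we have $\lfloor b^2/4\rfloor+1\le h(b)\le\lfloor b^2/4\rfloor+2b-1$.
2. For every constant $\rho\ge1$, 2-Outliers has a polynomial time $\rho$-approximation if and only if Vertex Cover has one.
3. For fixed $b\ge3$ and $0<\varepsilon<1$, it is NP-hard to approximate $b$-Outliers within $\lfloor b^2/4\rfloor-\varepsilon$.

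*Proof.* The value $h(2)=3$ and the upper bound in (1) were proved in Section 3. For the lower bound, apply Theorem 4.2 to a single hyperedge. The whole profile has $\beta>b$, and every subprofile with $\beta>b$ contains all $r$ elements of the hyperedge.

For hardness, take $|V|+1$ copies of $v$ in Theorem 4.2. Deleting a vertex cover of $(V,E)$ is a feasible solution. Conversely, a solution of size at most $|V|$ keeps a copy of $v$, so it contains a vertex cover. A larger solution can be replaced by $V$. The reduction therefore preserves approximation ratios.

For $r\ge3$, vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within $r-1-\varepsilon$ [7]. This proves (3). The case $r=2$ gives one direction of (2).

For the other direction, try each voter $v$. Join two other voters $i,j$ when $\beta(\{v,i,j\})>2$. By Theorem 3.1, the solutions that keep $v$ are exactly the vertex covers of this graph. ∎

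In particular, voter deletion for trees is NP-hard. Its ratio $2$ is optimal under the Unique Games Conjecture, which makes Vertex Cover NP-hard to approximate within $2-\varepsilon$ [14].

## 5 PSEUDOTREES AND GRAPHS WITH FEW EDGES

We return to the measure of [12], the number of edges. Profiles on a cycle have bounded obstructions [17], and we have seen that profiles on a tree do too. This fails for a long cycle with leaves attached.

In **Hitting Set**, one is given nonempty sets $F_1,\dots,F_M\subseteq\{0,\dots,u-1\}$ and seeks a smallest set that meets them all. We may assume $u\ge3$. The problem is W[2]-hard in the size of the solution [8], and NP-hard to approximate within some constant times the logarithm of the instance size [19].

**Theorem 5.1.** From such an instance and an integer $t\ge1$, one can build, in time polynomial in $u$, $M$ and $t$, a profile on $m=u+tM$ candidates with the following properties.

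1. If there is a hitting set of size $\ell$, then some $\ell$ voters can be deleted to leave a profile compatible with a pseudotree.
2. From any $\ell$ voters whose deletion leaves a profile compatible with a graph having at most $m-1+t$ edges, one can compute a hitting set of size at most $\ell$.

*Proof.* The candidates are $a_0,\dots,a_{u-1}$, with indices modulo $u$, and a set $Z$ containing $t$ copies of each $F_j$. Let $F(z)$ be the set of which $z$ is a copy. Fix an order on $Z$, and list subsets of $Z$ in that order. For $Y\subseteq Z$, put

$$R(i,Y)=(a_{i+1},a_{i+2},\dots,a_{i-1},\ Y,\ a_i,\ Z\setminus Y).$$

For each element $i$, there is one *element voter* with ranking $R(i,\{z:i\in F(z)\})$. There are also $u+1$ copies of each of the following *guards*:

- $R(i,\{z:i\notin F(z)\})$, for each element $i$;
- $(a_0,\dots,a_{u-1},\ z,\ Z\setminus\{z\})$, for each $z\in Z$.

Let $H$ be a hitting set. Take the cycle $a_0,\dots,a_{u-1}$, and attach each $z$ as a leaf to some $a_i$ with $i\in H\cap F(z)$. This pseudotree is compatible with $R(i,Y)$ whenever no element of $Y$ is attached to $a_i$. So it is compatible with all guards and with all element voters outside $H$. This proves (1).

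For (2), we may assume $\ell\le u$, since otherwise the whole universe is a suitable hitting set. Then a copy of each guard remains. Let $H$ be the set of deleted element voters, and suppose that $H$ misses some $F_j$. Consider any graph compatible with the remaining voters.

The first two positions of the guards force the $u$ edges of the cycle. The guards of the second kind force, for each $z\in Z$, an edge from $z$ to some vertex $a_{i(z)}$. This gives $m$ distinct edges.

Let $z$ be a copy of $F_j$, and put $i=i(z)$. Some remaining voter has a ranking $R(i,Y)$ with $z\in Y$: the element voter $i$ if $i\in F_j$, and a guard otherwise. Hence $z$ has a neighbor that is either some $a_{i'}$ with $i'\ne i$ or an earlier element of $Z$.

The edge to this neighbor is not among the first $m$ edges. It also determines $z$, as its last endpoint in $Z$, so the $t$ copies give $t$ distinct edges. The graph therefore has at least $m+t$ edges. Under the assumption of (2), $H$ must be a hitting set. ∎

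**Corollary 5.1.** Fix $k\ge1$, and consider compatibility with a graph having at most $m-1+k$ edges.

1. This property is not determined by the subprofiles with a bounded number of voters.
2. Voter deletion to this property is W[2]-hard in the number of deleted voters. It is NP-hard to approximate within $c\log m$, for some $c>0$.
3. For fixed $0<\varepsilon<1$, logarithmic inapproximability persists if the algorithm may use $m-1+m^{1-\varepsilon}$ edges and is compared only with the best pseudotree.

*Proof.* For (1), take $t=k$ and the single set $F_1=\{0,\dots,u-1\}$. A subprofile with fewer than $u$ voters misses an element voter, so it is compatible with a pseudotree. The whole profile needs at least $m+k$ edges.

For (2), take $t=k$. The two problems then have the same optimum, and $m$ is polynomial in $u+M$. For (3), take $t=(u+M)^{\lceil1/\varepsilon\rceil}$. Then $m\le t^{1+\varepsilon}$, so $m^{1-\varepsilon}\le t$. ∎

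## 6 CONCLUSION

For complete strict rankings, single-peakedness on a tree is determined by triples of voters, and discarding outliers is exactly as approximable as Vertex Cover. For blocks of size at most $b$, the number of voters in an obstruction is $(1/4+o(1))b^2$ in the worst case. So is the best polynomial time approximation ratio, unless P = NP. If the number of edges is bounded instead, a single edge beyond a tree rules out bounded obstructions and, unless P = NP, constant ratios.

Several questions remain. For $b\ge3$, our upper and lower bounds differ by a term linear in $b$. For pseudotrees, we do not know whether a logarithmic ratio can be achieved. Finally, our algorithm for swap distance is efficient only when the total number of swaps is small. An approximation algorithm for that distance would handle data in which every ranking is slightly noisy, and would come closer to the maximum likelihood formulation proposed in [12].
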